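# Approximate Potential Functions for Sectorial Variational Inequality and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

Let $G$ be a Lipschitz mapping on a real Hilbert space whose derivatives have numerical range in a sector of half-angle $\theta<\pi/2$. We prove that, for every $\rho\in(\sin\theta,1)$, there is a function $h$ with Lipschitz gradient such that $\|\nabla h(x)-Gx\|\le\rho\|Gx\|$ at every point. The minimizers of $h$ are exactly the zeros of $G$. Strong monotonicity is not assumed, and no constant depends on the dimension. The bound $\sin\theta$ is sharp, and in general $h$ cannot be chosen convex. The theorem applies to $I-T$ for every product $T$ of $m$ proximal mappings, with $\sin\theta=\cos(\pi/(m+1))$. As an application, we show that a damped general iterative scheme with $\theta$-sectorial data converges strongly under relative errors of any fixed size below $\cos\theta$.

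## 1. Introduction

Throughout, $H$ is a real Hilbert space, $F(S)$ is the fixed point set of a mapping $S$, and $P_C$ is the metric projection onto a nonempty closed convex set $C$. The solution set of the variational inequality associated with $C$ and a mapping $A$ is
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}.$$

For nonexpansive $S$ and inverse-strongly monotone $A$, Iiduka and Takahashi [1] approximated a point of $F(S)\cap VI(C,A)$ by anchored iterations of $T_\lambda=SP_C(I-\lambda A)$. Combining this approach with that of Marino and Xu [2], Jung [3] studied the scheme
$$
\begin{aligned}
y_n&=\alpha_n(u+\gamma f(x_n))+(I-\alpha_n(I+\mu B))T_{\lambda_n}x_n,\\
x_{n+1}&=(1-\beta_n)y_n+\beta_nT_{\lambda_n}y_n,
\end{aligned}\tag{1.1}
$$
where $f$ is a contraction and $B$ is a strongly positive operator. He obtained strong convergence under control conditions on the parameters. When $\gamma f$ is the gradient of a *potential function* $\varphi$, the limit solves
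$$\min_{x\in F(S)\cap VI(C,A)}\ \frac\mu2\langle Bx,x\rangle+\frac12\|x-u\|^2-\varphi(x).\tag{1.2}$$

A potential function is what turns a variational inequality into an optimization problem, but its existence is a fragile property. By Moreau's theorem [4], $I-P$ has a potential for every proximal mapping $P$. The residual $I-T_\lambda$ usually has none, even when all three factors of $T_\lambda$ are proximal mappings. Baillon, Combettes and Cominetti [5] showed, moreover, that no functional independent of the sets characterizes the cycles of three or more projections.

We ask whether a potential survives up to a relative error. Given $G:H\to H$, is there a function $h$ with
$$\|\nabla h(x)-Gx\|\le\rho\|Gx\|,\qquad x\in H,\tag{1.3}$$
for some $\rho<1$? Equivalently, we ask that $\nabla h(x)=B_xGx$ for self-adjoint operators with $(1-\rho)I\le B_x\le(1+\rho)I$. (For one implication, take $B_x-I$ to be a multiple of a reflection.) When (1.3) holds, iterations driven by $G$ can be analyzed as inexact gradient methods.

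In this paper we answer the question for Lipschitz mappings that are *$\theta$-sectorial*. This means that the skew part of the derivative is bounded by $\tan\theta$ times its symmetric part; Definition 2.1 covers nonsmooth mappings. Our results are as follows.

1. Inequality (1.3) can be achieved for every $\rho\in(\sin\theta,1)$, with $\nabla h$ Lipschitz and every critical point of $h$ a global minimizer (Theorem 3.1). The constant $\sin\theta$ is sharp.
2. Among monotone Lipschitz mappings, this property characterizes $\theta$-sectoriality when it is required for all $G-u$ and all equivalent Hilbert norms (Theorem 3.2).
3. However small $\theta>0$ is, there need not be a convex, or even quasiconvex, solution of (1.3) for any $\rho<1$ (Theorem 3.3).
4. Theorem 3.1 applies to $I-T_\lambda$ when $S$ is built from proximal mappings, $A$ is sectorial and $\alpha$-inverse-strongly monotone, and $0<\lambda<2\alpha$ (Corollary 3.4). For such data, a damped one-stage variant of (1.1) tolerates nonvanishing relative errors (Theorem 4.3).

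We know of no earlier result that gives (1.3) for nonlinear mappings in this generality. For matrices, (1.3) with quadratic $h$ is a Riccati inequality of the kind treated in the theory of dissipative systems [6]. Bárta, Chill and Fašangová [7] represent a vector field with a given strict Lyapunov function as a Riemannian gradient, but their metric need not be uniformly equivalent to the original one. Fukushima's gap function [8] reformulates a variational inequality as an optimization problem, but its gradient involves the Jacobian of the mapping and need not satisfy (1.3). Sectoriality is the infinitesimal form of angle-boundedness; see Baillon and Haddad [9]. For products of linear projections it is known from [10, 11].

Our proofs use several classical ideas. The test function in Step 1 of Theorem 3.1 is related to Kaplan's use of the Hilbert transform for parabolic equations [12]. Step 2 follows Rockafellar's construction of a potential [13], and Step 3 uses Lasry–Lions regularization [14]. Theorem 3.3 draws on Babenko's conditional basis [15] and McIntosh's counterexample to Kato's square root problem [16].

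## 2. Preliminaries and Lemmas

Single-valued mappings are defined on all of $H$. A mapping $G$ is *$\eta$-strongly monotone* if $\langle Gx-Gy,x-y\rangle\ge\eta\|x-y\|^2$, and *$\alpha$-inverse-strongly monotone* if the same inner product is at least $\alpha\|Gx-Gy\|^2$. A mapping $T$ is *averaged* if, for some $\nu>0$,
$$\|Tx-Ty\|^2+\nu\|(I-T)x-(I-T)y\|^2\le\|x-y\|^2.\tag{2.1}$$
It is *firmly nonexpansive* if one can take $\nu=1$. Finite products and convex combinations of averaged mappings are averaged. If two averaged mappings have a common fixed point, their product has exactly their common fixed points [17, Chapter 4].

The *proximal mappings* are the firmly nonexpansive gradients of convex functions. They include all metric projections, and $I-P$ is proximal whenever $P$ is [4].

By a *surface* we mean a Lipschitz mapping $X$ from an open subset of $\mathbb R^2$ into $H$. It is differentiable almost everywhere [18, Chapter 6]. We write $\partial X=X_s+iX_t$, a vector in the complexification of $H$, where
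$$\langle a+ib,v+iw\rangle=\langle a,v\rangle+\langle b,w\rangle+i(\langle b,v\rangle-\langle a,w\rangle).$$
For $0\le\theta<\pi/2$, let $\Sigma_\theta=\{re^{i\phi}:r\ge0,\ |\phi|\le\theta\}$. This is a closed convex cone.

**Definition 2.1.** A Lipschitz mapping $G:H\to H$ is *$\theta$-sectorial* if, for every surface $X$,
$$\langle\partial(G\circ X),\partial X\rangle\in\Sigma_\theta\quad\text{almost everywhere}.$$
It is *sectorial* if this holds for some $\theta<\pi/2$.

**Lemma 2.2.** *A Lipschitz mapping $G$ is $\theta$-sectorial if and only if $\langle a+ib,v+iw\rangle\in\Sigma_\theta$ whenever*
$$G(x+sv+tw)=Gx+sa+tb+o(|s|+|t|).\tag{2.2}$$
*Every sectorial mapping is monotone.*

*Proof.* At a point where $X$ and $G\circ X$ are differentiable, the Lipschitz continuity of $G$ gives (2.2) with $v+iw=\partial X$ and $a+ib=\partial(G\circ X)$. This proves sufficiency.

Conversely, assume (2.2) and put $Y(s,t)=G(x+sv+tw)$. Integration along horizontal and vertical lines shows that the mean of $\partial Y$ over $[-r,r]^2$ tends to $a+ib$ as $r\to0$. Necessity follows because $\Sigma_\theta$ is closed and convex.

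Taking $w=0$ gives $\frac d{ds}\langle G(x+sv),v\rangle\ge0$ for almost every $s$, and hence monotonicity. $\square$

For differentiable $G$, the condition therefore says that the numerical range of each complexified derivative lies in $\Sigma_\theta$.

Recall that $G$ is *$N$-cyclically monotone* if $\sum_{j=1}^N\langle Gz_j,z_j-z_{j+1}\rangle\ge0$ whenever $z_{N+1}=z_1$.

**Lemma 2.3.**

(i) *The $\theta$-sectorial mappings form a convex cone. If $G$ belongs to it, so do $G-u$ and $D^*GD$, for $u\in H$ and bounded linear $D$.*

(ii) *A Lipschitz gradient of a convex function is $0$-sectorial.*

(iii) *If $f$ is $k$-Lipschitz with $k<1$, then $I-f$ is $(\arcsin k)$-sectorial.*

(iv) *A Lipschitz $N$-cyclically monotone mapping, $N\ge3$, is $(\pi/N)$-sectorial.*

*Proof.* Part (i) follows from the definition, using the surface $DX$ for the last assertion.

In (ii), symmetry of the second derivative gives $\langle b,v\rangle=\langle a,w\rangle$ in (2.2). Monotonicity gives $\langle a,v\rangle\ge0$ and $\langle b,w\rangle\ge0$.

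In (iii), the number $\langle\partial X-\partial(f\circ X),\partial X\rangle$ lies in the disc with center $\|\partial X\|^2$ and radius $k\|\partial X\|^2$.

For (iv), assume (2.2) and put $\phi=2\pi/N$. Apply cyclic monotonicity, in both orientations, to $z_j=x+r(v\cos j\phi+w\sin j\phi)$. Dividing by $Nr^2/2$ and letting $r\to0$ yields
$$(1-\cos\phi)(\langle a,v\rangle+\langle b,w\rangle)\ge\sin\phi\,|\langle b,v\rangle-\langle a,w\rangle|.$$
Since $(1-\cos\phi)/\sin\phi=\tan(\pi/N)$, Lemma 2.2 applies. $\square$

We call $T$ *admissible* if $T$ is averaged and $I-T$ is sectorial. Proximal mappings are admissible. So is $I-\lambda A$ when $A$ is sectorial and $\alpha$-inverse-strongly monotone and $0<\lambda<2\alpha$.

**Lemma 2.4.** *Finite products and convex combinations of admissible mappings are admissible. If $T$ is a product of $m$ proximal mappings, then $I-T$ is $\left(\frac\pi2-\frac\pi{m+1}\right)$-sectorial.*

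*Proof.* Convex combinations are covered by Lemma 2.3(i). For $T=T_m\cdots T_1$ and a surface $X$, set
$$\xi_0=\partial X,\qquad\xi_j=\partial(T_j\cdots T_1X),\qquad g_j=\xi_{j-1}-\xi_j.$$
These vectors exist almost everywhere.

For the first assertion it suffices to take $m=2$. Put $e_j=\|\xi_{j-1}\|^2-\|\xi_j\|^2$. Passing to derivatives in (2.1) gives $\|g_j\|^2\le e_j/\nu$. Also $2\operatorname{Re}\langle g_j,\xi_{j-1}\rangle=e_j+\|g_j\|^2$. Since each $I-T_j$ is sectorial, the imaginary part of
$$\langle\xi_0-\xi_2,\xi_0\rangle=\langle g_1,\xi_0\rangle+\langle g_2,\xi_1\rangle+\langle g_2,g_1\rangle$$
is bounded in modulus by a fixed multiple of $e_1+e_2$. Its real part is $\frac12(e_1+e_2+\|g_1+g_2\|^2)$. Thus $I-T$ is sectorial.

Now let all $T_j$ be proximal. Then $\langle g_j,\xi_j\rangle$ is real by Lemma 2.3(ii), and it is nonnegative by firm nonexpansiveness. Put $\zeta_j=\xi_0-\xi_j$ for $0\le j\le m$, and $\zeta_{-1}=\zeta_m$. Since $\zeta_0=0$,
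$$\langle\xi_0-\xi_m,\xi_0\rangle=\sum_{j=1}^m\langle g_j,\xi_j\rangle+\sum_{j=0}^m\langle\zeta_j-\zeta_{j-1},\zeta_j\rangle.$$
By the discrete Fourier transform, the last sum is a nonnegative combination of the numbers $1-e^{2\pi il/(m+1)}$, $0\le l\le m$. All of them lie in the stated sector. $\square$

For an oriented polygonal path $\Gamma$ and $0\le\sigma\le1$, define
$$J_\sigma(\Gamma)=\int_\Gamma\langle Gz,dz\rangle+\sigma\int_\Gamma\|Gz\|\,|dz|.$$
A function $h:H\to\mathbb R$ is a *$\sigma$-potential* of $G$ if $h(y)-h(x)\le J_\sigma([x,y])$ for all $x,y$. Exchanging $x$ and $y$ shows that this is equivalent to
$$\Big|h(y)-h(x)-\int_{[x,y]}\langle Gz,dz\rangle\Big|\le\sigma\int_{[x,y]}\|Gz\|\,|dz|.\tag{2.3}$$
In particular, $-h$ is then a $\sigma$-potential of $-G$. For continuous $G$ and $h\in C^1$, condition (2.3) is equivalent to (1.3) with $\rho=\sigma$.

**Lemma 2.5.** *Let $G$ be $L$-Lipschitz and let $h$ be a $\sigma$-potential of $G$. If $\tau>0$ and $\sigma'=\sigma+16\tau L\le1$, then*
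$$h_\tau(x)=\inf_{y\in H}\Big\{h(y)+\frac{\|x-y\|^2}{2\tau}\Big\}$$
*is finite and is a $\sigma'$-potential of $G$.*

*Proof.* From (2.3),
$$|h(x+w)-h(x)-\langle Gx,w\rangle|\le\sigma\|Gx\|\|w\|+L\|w\|^2.\tag{2.4}$$
The infimum may be restricted to those $y$ for which the expression in braces is at most $h(x)$. For such $y$, the distance $r=\|x-y\|$ satisfies $r^2/(2\tau)\le2\|Gx\|r+Lr^2$. Since $\tau L\le1/4$, we get $r\le8\tau\|Gx\|$. Hence $h_\tau(x)$ is finite, and $\|Gy-Gx\|\le8\tau L\|Gx\|$.

Use $y+w$ as a competitor for $h_\tau(x+w)$, apply (2.4) at $y$, and take the infimum over the same $y$. This gives
$$h_\tau(x+w)-h_\tau(x)\le\langle Gx,w\rangle+\sigma'\|Gx\|\|w\|+L\|w\|^2.$$
Sum this inequality over a subdivision of a segment and let the mesh tend to zero. The result is the defining inequality of a $\sigma'$-potential. $\square$

**Lemma 2.6.** *Suppose that $h$ is continuous, $h+\frac K2\|\cdot\|^2$ is convex, and $h-\frac K2\|\cdot\|^2$ is concave. Then $h$ is Fréchet differentiable and $\nabla h$ is $K$-Lipschitz.*

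*Proof.* Both $g=h+\frac K2\|\cdot\|^2$ and $K\|\cdot\|^2-g$ are convex. By [17, Theorem 18.15], $g$ is Fréchet differentiable and $\nabla g/(2K)$ is firmly nonexpansive. Therefore $\nabla h/K=\nabla g/K-I$ is nonexpansive. $\square$

## 3. Main Results

We first construct the potential, and then prove a converse and an obstruction to convexity.

**Theorem 3.1.** *Let $G:H\to H$ be $L$-Lipschitz and $\theta$-sectorial, where $L>0$ and $0\le\theta<\pi/2$. Then $G$ has a $(\sin\theta)$-potential. Moreover, for each $\rho\in(\sin\theta,1)$, there is a Fréchet differentiable function $h:H\to\mathbb R$ with the following properties:*

(i) *$\|\nabla h(x)-Gx\|\le\rho\|Gx\|$ for all $x$;*

(ii) *$\nabla h$ is Lipschitz with constant $K=48L/(\rho-\sin\theta)$;*

(iii) *$h(x)-h(y)\le2\|Gx\|\|x-y\|$ for all $x,y$;*

(iv) *the zeros of $G$, the critical points of $h$ and the global minimizers of $h$ coincide.*

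*Proof.* The argument has four steps.

*Step 1.* We prove that every closed polygonal path $\Gamma$ satisfies
$$\Big|\int_\Gamma\langle Gz,dz\rangle\Big|\le\sin\theta\int_\Gamma\|Gz\|\,|dz|.\tag{3.1}$$
Consider first an $H$-valued trigonometric polynomial
$$x(\phi)=a_0+\sum_{j\ge1}(a_j\cos j\phi+b_j\sin j\phi).$$
Let $X$ be its harmonic extension to the unit disc $\mathbb D$. The outward normal derivative of $X$ is
$$\mathbf n(\phi)=\sum_{j\ge1}j(a_j\cos j\phi+b_j\sin j\phi).$$
In $L^2(0,2\pi;H)$, the functions $x'$ and $\mathbf n$ are orthogonal and have equal norms.

Put $Y=G\circ X$. Since $Y$ is Lipschitz on $\overline{\mathbb D}$ and $X$ is a harmonic polynomial, Green's formulas give
$$
\begin{aligned}
p&:=\int_0^{2\pi}\langle Gx,x'\rangle\,d\phi=\iint_{\mathbb D}\big(\langle Y_s,X_t\rangle-\langle Y_t,X_s\rangle\big),\\
q&:=\int_0^{2\pi}\langle Gx,\mathbf n\rangle\,d\phi=\iint_{\mathbb D}\big(\langle Y_s,X_s\rangle+\langle Y_t,X_t\rangle\big).
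\end{aligned}
$$
Thus $q-ip=\iint_{\mathbb D}\langle\partial Y,\partial X\rangle\in\Sigma_\theta$. Together with Bessel's inequality, this yields
$$|p|\le\sin\theta\,(p^2+q^2)^{1/2}\le\sin\theta\,\|Gx\|_{L^2}\|x'\|_{L^2}.\tag{3.2}$$
The outer inequality extends to every periodic Lipschitz curve. Indeed, the Fourier sums of such a curve converge uniformly, and their derivatives converge in $L^2$.

Given $\varepsilon>0$, parametrize $\Gamma$ so that $\|x'\|=c(\|Gx\|+\varepsilon)$, where $c$ is chosen to make the period $2\pi$. Then
$$\|Gx\|_{L^2}^2\le\frac1c\int_\Gamma\|Gz\|\,|dz|,\qquad\|x'\|_{L^2}^2=c\int_\Gamma(\|Gz\|+\varepsilon)\,|dz|.$$
Substitute these into (3.2) and let $\varepsilon\to0$ to obtain (3.1).

*Step 2.* We construct a $\sigma$-potential with $\sigma=\sin\theta$. Define
$$g(x)=\inf\{J_\sigma(\Gamma):\Gamma\text{ is a polygonal path from }0\text{ to }x\}.$$
By (3.1), $J_\sigma$ is nonnegative on closed paths. Hence $g(x)\ge-J_\sigma([x,0])$, so $g$ is finite. Appending a segment to a path gives $g(y)\le g(x)+J_\sigma([x,y])$.

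*Step 3.* We prove (i) and (ii). Put $\tau=1/K$ and
$$h(x)=\sup_{z\in H}\Big\{g_{2\tau}(z)-\frac{\|x-z\|^2}{2\tau}\Big\}=-(-g_{2\tau})_\tau(x).$$
Apply Lemma 2.5 first to $G$ and then to $-G$. Since $\sigma+32\tau L+16\tau L=\rho$, the function $h$ is a $\rho$-potential of $G$. It is continuous by (2.4).

The function $h+\|\cdot\|^2/(2\tau)$ is a supremum of affine functions and is therefore convex. Similarly, $\chi=g_{2\tau}-\|\cdot\|^2/(4\tau)$ is concave. Expanding the squares gives
$$h(x)-\frac{\|x\|^2}{2\tau}=\sup_{z\in H}\Big\{\chi(z)-\frac{\|z-2x\|^2}{4\tau}\Big\}.$$
The expression in braces is jointly concave in $(x,z)$, so its supremum is concave in $x$. Lemma 2.6 gives (ii), and (i) follows from (2.3).

*Step 4.* We prove (iii) and (iv). By (i), every $C^1$ curve $z$ satisfies
$$\frac d{dt}h(z)\le\langle Gz,z'\rangle+\|Gz\|\|z'\|\le\frac12\|z'+Gz\|^2.\tag{3.3}$$
Fix $x\ne y$ and $\kappa>0$. In $H\setminus\{x\}$, consider the locally Lipschitz equation
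$$z'=-Gz+Gx-\kappa\frac{z-x}{\|z-x\|},\qquad z(0)=y.$$
Monotonicity gives $\frac d{dt}\|z-x\|\le-\kappa$, so the maximal existence time is at most $\|x-y\|/\kappa$. The velocity is bounded, and hence $z$ has a limit at that time. By maximality, the limit is $x$. Integrating (3.3), we find
$$h(x)-h(y)\le\frac{(\|Gx\|+\kappa)^2}{2\kappa}\|x-y\|.$$
Take $\kappa=\|Gx\|$ if $Gx\ne0$, and let $\kappa\to0$ otherwise. This proves (iii).

By (iii), every zero of $G$ minimizes $h$. Every minimizer is critical. At a critical point, (i) gives $\|Gx\|\le\rho\|Gx\|$, so $Gx=0$. $\square$

**Theorem 3.2.** *Let $G:H\to H$ be monotone and Lipschitz, and let $0\le\theta<\pi/2$. The following statements are equivalent.*

(i) *$G$ is $\theta$-sectorial.*

(ii) *For every $u\in H$, every bounded self-adjoint strongly positive operator $B$, and every $\rho\in(\sin\theta,1)$, some $C^1$ function $h$ satisfies*
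$$\|B^{-1/2}(\nabla h(x)-Gx+u)\|\le\rho\|B^{-1/2}(Gx-u)\|,\qquad x\in H.$$

*Proof.* Assume (i). By Lemma 2.3(i), Theorem 3.1 applies to $x\mapsto B^{-1/2}(G(B^{-1/2}x)-u)$. If $\tilde h$ is the resulting function, take $h=\tilde h\circ B^{1/2}$.

Assume (ii). Since $\nabla h$ has zero circulation, every smooth closed curve satisfies
$$\Big|\oint\langle Gz-u,dz\rangle\Big|\le\sin\theta\oint\|B^{-1/2}(Gz-u)\|\,\|B^{1/2}dz\|.\tag{3.4}$$
Suppose that (2.2) holds. If $w=cv$, then $b=ca$ and $\langle a+ib,v+iw\rangle=(1+c^2)\langle a,v\rangle\ge0$. The case $v=cw$ is similar.

We may thus assume that $v,w$ span a plane $\Pi$. Let $\Lambda:\Pi\to H$ be linear with $\Lambda v=a$ and $\Lambda w=b$. Monotonicity gives $\langle\Lambda z,z\rangle\ge0$. For $\varepsilon>0$, define a self-adjoint operator $B_0$ on $\Pi$ by
$$\langle B_0z,z\rangle=\langle\Lambda z,z\rangle+\varepsilon\|z\|^2,$$
and choose a basis with $\langle B_0e_j,e_l\rangle=\delta_{jl}$. The symmetric part of the matrix $Q=(\langle\Lambda e_l,e_j\rangle)_{j,l}$ lies between $0$ and $I$. Let $\pm\kappa$ be the off-diagonal entries of its skew part. The squared Hilbert–Schmidt norm of $Q$ is then at most $2+2\kappa^2$.

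Apply (3.4) with $u=Gx$, with $B=B_0\oplus RI$ on $\Pi\oplus\Pi^\perp$, and with the curve $x+r(e_1\cos\phi+e_2\sin\phi)$. Divide by $r^2$, let $r\to0$, and then let $R\to\infty$. We obtain
$$2\pi|\kappa|\le\sin\theta\int_0^{2\pi}\big|Q(\cos\phi,\sin\phi)^{\mathsf T}\big|\,d\phi\le2\pi\sin\theta\,\sqrt{1+\kappa^2}.$$
Hence $|\kappa|\le\tan\theta$. Expanding $v,w$ in the basis $e_1,e_2$ now gives
$$|\langle b,v\rangle-\langle a,w\rangle|\le\tan\theta\,(\langle B_0v,v\rangle+\langle B_0w,w\rangle).$$
Let $\varepsilon\to0$ and apply Lemma 2.2. $\square$

An exact potential of a monotone mapping is convex, and Theorem 3.1(iii) resembles the subgradient inequality. Nevertheless, convexity can fail for every positive angle.

**Theorem 3.3.** *For each $\theta\in(0,\pi/2)$, there is a $\frac12$-inverse-strongly monotone, $\theta$-sectorial mapping $G$ on a separable Hilbert space, with $G0=0$, that has no quasiconvex $\rho$-potential for any $\rho<1$.*

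*Proof.* *Step 1.* We construct a sequence of mappings. Choose $\varepsilon>0$ with $\sqrt2\pi\varepsilon\le\sin\theta$. Identify real $\ell^2(\mathbb Z)$ with the Fourier series on the unit circle that have real coefficients. Put $b(z)=(1-z)^\varepsilon$, and let $U$ be multiplication by $b/\bar b$. Since $|\arg b|\le\pi\varepsilon/2$, we have $\|I-U\|\le\pi\varepsilon$.

Let $\psi_j=z^j\bar b$. The coefficients of $\psi_j$ vanish above index $j$, and those of $U\psi_j=z^jb$ vanish below index $j$. Both have coefficient $1$ at index $j$. Put $w_n=\psi_1+\dots+\psi_n$ and $R_n=\|w_n\|$. Fejér's theorem gives
$$R_n^2/n\longrightarrow|b(1)|^2=0.\tag{3.5}$$

On $H_n=\ell^2(\mathbb Z)\oplus\mathbb R$, define
$$f_n(v,y)=\big((1-|y|/\|v\|)_+(I-U)v,\ 0\big),\qquad f_n(0,y)=0.$$
The mapping $(v,y)\mapsto(1-|y|/\|v\|)_+v$ is $1$-Lipschitz in each variable. Hence $f_n$ is $(\sin\theta)$-Lipschitz. Furthermore, $(I-f_n)(v,0)=(Uv,0)$, and $f_n(v,y)=0$ when $\|v\|\le|y|$.

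Write $H_n=E_0\oplus\dots\oplus E_{n+1}$. Here $E_0$ contains the indices at most $0$, $E_j$ contains the single index $j$ for $1\le j\le n$, and $E_{n+1}$ contains the indices above $n$ together with the summand $\mathbb R$. For $0<\kappa<1$, let $D_n=\kappa^jI$ on $E_j$, and set
$$G_n=D_n(I-f_n)D_n.$$

*Step 2.* We estimate an arbitrary $\rho$-potential $h$ of $G_n$. Put $\Psi=h\circ D_n^{-1}$. For a segment from $p$ to $p+d$, let $r(s)=(I-f_n)(p+sd)$. By (2.3),
$$\Big|\Psi(p+d)-\Psi(p)-\int_0^1\langle r(s),d\rangle\,ds\Big|\le\rho\int_0^1\|D_nr(s)\|\,\|D_n^{-1}d\|\,ds.\tag{3.6}$$
Suppose that $d\in E_0\oplus\dots\oplus E_j$ and that $r(s)\in E_j\oplus\dots\oplus E_{n+1}$ for all $s$. Denote their components in $E_j$ by $d_j$ and $r_j(s)$. Then $\langle r(s),d\rangle=\langle r_j(s),d_j\rangle$, and the last integrand in (3.6) tends uniformly to $\|r_j(s)\|\|d_j\|$ as $\kappa\to0$.

Travel from $0$ to $(w_n,0)$ by adding $\psi_n,\psi_{n-1},\dots,\psi_1$ in that order. The preceding observation applies on each segment, with $\|d_j\|=1$ and $r_j(s)=sd_j$. Therefore
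$$\Psi(w_n,0)-\Psi(0)\ge(1-\rho)n/2-o(1).$$
Next, travel from $0$ to $(w_n,\pm R_n)$ by adding its components in $E_{n+1},E_n,\dots,E_0$ in that order. The first component is $(0,\pm R_n)$, so $f_n$ vanishes along the whole path. The observation again applies with $r_j(s)=sd_j$, and gives
$$\Psi(w_n,\pm R_n)-\Psi(0)\le(1+\rho)R_n^2+o(1).$$
Both error terms can be bounded independently of $h$ and $\rho\le1$. Fix $\kappa=\kappa_n$ so that they are at most $1$. The point $(w_n,0)$ is the midpoint of $(w_n,\pm R_n)$. Thus quasiconvexity of $h$ would imply
$$(1-\rho)n/2\le2R_n^2+2.\tag{3.7}$$

*Step 3.* On $\bigoplus_nH_n$, put $f=\bigoplus_nf_n$, $D=\bigoplus_nD_n$, and $G=D(I-f)D$. By Lemma 2.3, $G$ is $\theta$-sectorial. It is $\frac12$-inverse-strongly monotone because $f$ is nonexpansive and $\|D\|\le1$. A quasiconvex $\rho$-potential of $G$ would restrict to one of each $G_n$. If $\rho<1$, then (3.7) contradicts (3.5) for large $n$. $\square$

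We return to the composite mapping in (1.1).

**Corollary 3.4.** *Let $A$ be sectorial and $\alpha$-inverse-strongly monotone, let $0<\lambda<2\alpha$, and let $S$ be admissible. Put $T=SP_C(I-\lambda A)$. There are $\rho<1$ and a function $h$ with Lipschitz gradient such that*
$$\|\nabla h(x)-(x-Tx)\|\le\rho\|x-Tx\|\quad(x\in H),\qquad\operatorname{argmin}h=F(T).\tag{3.8}$$
*If $F(S)\cap VI(C,A)$ is nonempty, it equals $\operatorname{argmin}h$.*

*For any product $T$ of $m$ proximal mappings, (3.8) can be achieved for every $\rho\in(\cos\frac\pi{m+1},1)$.*

*Proof.* Combine Lemma 2.4 and Theorem 3.1, and recall that $F(P_C(I-\lambda A))=VI(C,A)$. $\square$

For example, suppose that $S$ is a projection, $A$ is the gradient of a convex function, and $\lambda\le\alpha$. Then $m=3$, and every $\rho\in(1/\sqrt2,1)$ is allowed.

**Corollary 3.5.** *Let $N\ge3$ and $\sin(\pi/N)<\rho<1$. Conclusions (i)–(iv) of Theorem 3.1 hold, with $\theta=\pi/N$, for every Lipschitz $N$-cyclically monotone mapping. In particular, they hold for $G=I-(I+\mathcal A)^{-1}$ whenever the set-valued operator $\mathcal A$ is maximal monotone and $N$-cyclically monotone.*

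*Proof.* The first assertion follows from Lemma 2.3(iv). For the second, put $g_j=Gz_j$ and $y_j=z_j-g_j$, so that $g_j\in\mathcal Ay_j$. Then
$$\sum_j\langle g_j,z_j-z_{j+1}\rangle=\sum_j\langle g_j,y_j-y_{j+1}\rangle+\frac12\sum_j\|g_j-g_{j+1}\|^2\ge0.\qquad\square$$

**Remark 3.6.** (1) Suppose that $G$ acts on an invariant plane as multiplication by a complex number $c$. Integrating (1.3) around a circle gives $|\operatorname{Im}c|\le\rho|c|$. Taking $c=e^{i\theta}$ shows that $\sin\theta$ cannot be decreased in Theorem 3.1. Rotation through $\pi/N$ is $N$-cyclically monotone [19], so the constant in Corollary 3.5 is also sharp.

(2) Inverse-strong monotonicity alone does not suffice. Take the direct sum of the multiplications by $e^{i\theta_j}\cos\theta_j$, where $\theta_j\uparrow\pi/2$. It is firmly nonexpansive, but it satisfies (1.3) for no $\rho<1$.

(3) For $m\ge3$, the constant $\cos(\pi/(m+1))$ cannot be replaced by a number below $\cos(\pi/m)$. Project successively onto the complex lines in $\mathbb C^2$ spanned by $(\cos\phi,e^{2\pi ij/m}\sin\phi)$, $1\le j\le m$. On the last line, $I-T$ is multiplication by $c=1-(\cos^2\phi+e^{-2\pi i/m}\sin^2\phi)^m$. As $\phi\to0$, we have $|\operatorname{Im}c|/|c|\to\cos(\pi/m)$.

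## 4. Applications

We apply Theorem 3.1 to iterations with relative errors. The potential enters only the analysis and is never computed.

Fix $\theta\in[0,\pi/2)$, $0\le\delta<\cos\theta$, $M\ge1$ and $L>0$. Choose $\rho$ with $\sin\theta<\rho<\sqrt{1-\delta^2}$, and put
$$\omega=\frac{1-\rho^2-\delta^2}2,\qquad K=\frac{48L}{\rho-\sin\theta},\qquad\beta_0=\frac\omega{4KM^2}.$$
Starting from a deterministic point $x_1$, we consider $x_{n+1}=x_n-\beta d_n$, where $0<\beta\le\beta_0$. The possibly random direction $d_n$ approximates an exact direction $g_n$ in the sense that
$$\|\mathbb E_nd_n-g_n\|\le\delta\|g_n\|,\qquad\mathbb E_n\|d_n\|^2\le M^2\|g_n\|^2.\tag{4.1}$$
Here $\mathbb E_n$ denotes conditional expectation given $x_1,\dots,x_n$. For deterministic directions and $M=1+\delta$, this is simply $\|d_n-g_n\|\le\delta\|g_n\|$.

**Lemma 4.1.** *Let $G$ be $L$-Lipschitz and $\theta$-sectorial, with a zero $z$. Take $h$ from Theorem 3.1 and put $\Phi=h-h(z)$. Suppose that $x\in H$, $\varepsilon\ge0$, and a random vector $d$ satisfy*
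$$\|\mathbb Ed-Gx\|\le\delta\|Gx\|+\varepsilon,\qquad\mathbb E\|d\|^2\le M^2(\|Gx\|+\varepsilon)^2.$$
*Then*
$$\mathbb E\Phi(x-\beta d)\le\Phi(x)-\frac{\beta\omega}2\|Gx\|^2+\frac{5\beta}\omega\varepsilon^2.\tag{4.2}$$
*If $G$ is also $\eta$-strongly monotone, then for all $x$,*
$$\max\Big\{\frac{(1-\rho)\eta}2\|x-z\|^2,\frac{(1-\rho)^2}{2K}\|Gx\|^2\Big\}\le\Phi(x)\le\min\Big\{2L\|x-z\|^2,\frac2\eta\|Gx\|^2\Big\}.\tag{4.3}$$

*Proof.* Write $g=Gx$, $\nabla h(x)=g+a$, and $\mathbb Ed=g+b+e$, with $\|a\|\le\rho\|g\|$, $\|b\|\le\delta\|g\|$, and $\|e\|\le\varepsilon$. The identity
$$2\langle g+a,g+b\rangle=\|g+a+b\|^2+\|g\|^2-\|a\|^2-\|b\|^2$$
gives
$$\langle\nabla h(x),\mathbb Ed\rangle\ge\omega\|g\|^2-2\varepsilon\|g\|\ge\frac{3\omega}4\|g\|^2-\frac4\omega\varepsilon^2.$$
Also $\frac12K\beta^2\mathbb E\|d\|^2\le\frac14\beta\omega(\|g\|^2+\varepsilon^2)$. Since $\nabla h$ is $K$-Lipschitz, these estimates prove (4.2).

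The upper bounds in (4.3) follow from Theorem 3.1(iii). The second lower bound follows from $0\le\Phi(x-\nabla h(x)/K)\le\Phi(x)-\|\nabla h(x)\|^2/(2K)$. For the first, solve $y'=-Gy$ with $y(0)=x$. Then $y(t)\to z$, and
$$-\frac d{dt}\Phi(y)\ge(1-\rho)\|Gy\|^2\ge(1-\rho)\eta\langle Gy,y-z\rangle=-\frac{(1-\rho)\eta}2\frac d{dt}\|y-z\|^2.$$
Integration over $[0,\infty)$ finishes the proof. $\square$

**Theorem 4.2.** *Let $G$ be $L$-Lipschitz and $\theta$-sectorial, with a zero $z$. Suppose that (4.1) holds with $g_n=Gx_n$. Then $\sum_n\mathbb E\|Gx_n\|^2<\infty$. If $G$ is $\eta$-strongly monotone, then*
$$\mathbb E\|x_{n+1}-z\|^2\le\frac{4L}{(1-\rho)\eta}\Big(1-\frac{\beta\omega\eta}4\Big)^n\|x_1-z\|^2.$$

*Proof.* Apply (4.2) conditionally with $\varepsilon=0$. Summing and using $\Phi\ge0$ gives the first assertion. In the strongly monotone case, (4.3) gives $\mathbb E\Phi(x_{n+1})\le(1-\beta\omega\eta/4)\mathbb E\Phi(x_n)$. Iterate this inequality and use (4.3) again. $\square$

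We now turn to problem (1.2). Let $B$ be bounded and self-adjoint with $B\ge\bar\gamma I$, where $\bar\gamma>0$. Let $f$ be a $k$-contraction, let $u\in H$, and suppose that $\mu,\gamma>0$ satisfy $\eta:=1+\mu\bar\gamma-\gamma k>0$. The mapping
$$Vx=(I+\mu B)x-\gamma f(x)-u$$
is Lipschitz and $\eta$-strongly monotone. By Lemma 2.3, it is sectorial with angle $\arcsin(\gamma k/(1+\mu\bar\gamma))$.

**Theorem 4.3.** *Let $T$ be nonexpansive with $F(T)\ne\emptyset$, and suppose that $I-T$ and $V$ are $\theta$-sectorial. Take $L=2+\operatorname{Lip}V$, $\delta<\cos\theta$, $0<\beta\le\beta_0$, and $\alpha_n=n^{-s}$ with $0<s<1$. Let $x_{n+1}=x_n-\beta d_n$, where (4.1) holds with*
$$g_n=x_n-Tx_n+\alpha_nVx_n.$$
*Then $\mathbb E\|x_n-q\|^2\to0$, where $q$ is the unique point of $VI(F(T),V)$. Moreover,*
$$\mathbb E\|x_n-Tx_n\|^2=O(n^{-2s}+n^{s-2}).$$
*If $T$ is the mapping $SP_C(I-\lambda A)$ of Corollary 3.4, $F(S)\cap VI(C,A)\ne\emptyset$, and $\gamma f=\nabla\varphi$, then $q$ solves (1.2).*

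*Proof.* The mappings $G_n=I-T+\alpha_nV$ are $L$-Lipschitz, $\theta$-sectorial and $\alpha_n\eta$-strongly monotone. Let $z_n$ be the zero of $G_n$, and let $\Phi_n$ be the corresponding function in Lemma 4.1. By (4.1), every $x_n$ has a finite second moment. Below, $C_1$ denotes constants independent of $n$, which may change from line to line.

*Step 1.* We verify that $z_n\to q$. Monotonicity of $I-T$ gives $\langle Vz_n,z_n-q\rangle\le0$, so
$$\eta\|z_n-q\|^2\le\langle Vq,q-z_n\rangle.$$
Thus $\{z_n\}$ is bounded and $z_n-Tz_n=-\alpha_nVz_n\to0$. By demiclosedness, its weak cluster points belong to $F(T)$. The right-hand side therefore has nonpositive upper limit, which proves the claim.

*Step 2.* We estimate $\Phi_n$ along the iterates preceding $x_n$. Put $\ell=\lceil n^{(1+s)/2}\rceil$, and take $n$ so large that $\ell\le n/2$. For $j=n-i$ with $1\le i\le\ell$, we have $|\alpha_j-\alpha_n|\le4\alpha_ni/n$. Since $\|x_j-z_n\|\le\|G_nx_j\|/(\alpha_n\eta)$,
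$$\varepsilon_j:=2\|G_jx_j-G_nx_j\|\le C_1\frac in\big(\alpha_n+\|G_nx_j\|\big).$$
Conditionally on the past, $d_j$ satisfies the hypotheses of Lemma 4.1 with $G=G_n$ and $\varepsilon=\varepsilon_j$. Because $\ell/n\to0$, the contribution of $\|G_nx_j\|$ to the error term in (4.2) can be absorbed for large $n$. By (4.3), with $c=\beta\omega\eta/8$,
$$\mathbb E\Phi_n(x_{j+1})\le(1-c\alpha_n)\mathbb E\Phi_n(x_j)+C_1\alpha_n^2i^2/n^2.$$
Put $u_n=\mathbb E\|x_n-z_n\|^2$. Iterating, and using $\sum_{i\ge1}i^2(1-c\alpha_n)^{i-1}\le2(c\alpha_n)^{-3}$, we obtain
$$\mathbb E\Phi_n(x_n)\le C_1e^{-c\alpha_n\ell}(1+u_{n-\ell})+\frac{C_1}{\alpha_nn^2}.\tag{4.4}$$

*Step 3.* By (4.3), $u_n\le C_1\mathbb E\Phi_n(x_n)/\alpha_n$. Since $\alpha_n\ell\ge n^{(1-s)/2}$, inequality (4.4) implies $u_n\le\frac12u_{n-\ell}+1$ for all large $n$. Hence $\{u_n\}$ is bounded, and (4.4) gives $\mathbb E\Phi_n(x_n)=O(n^{s-2})$.

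It follows from (4.3) that $u_n=O(n^{2s-2})$ and $\mathbb E\|G_nx_n\|^2=O(n^{s-2})$. Step 1 now gives convergence to $q$. The identity $x_n-Tx_n=G_nx_n-\alpha_nVx_n$ gives the residual estimate. Under the final hypotheses, $V$ is the gradient of the strongly convex objective in (1.2), and $F(T)$ is its feasible set. $\square$

**Remark 4.4.** (1) The threshold $\cos\theta$ cannot be increased. On $H=\mathbb C$, let $I-T$ be multiplication by $c=e^{i\theta}\cos\theta$, and let $V$ be a positive multiple of $I$. The directions $d_n=i(\operatorname{Im}c)x_n$ never decrease $|x_n|$. Their relative error is $\cos\theta$ in Theorem 4.2, with $G=I-T$, and tends to $\cos\theta$ in Theorem 4.3.

(2) For gradients of smooth strongly convex functions, tolerance of every $\delta<1$ is classical [20]. For a general strongly monotone Lipschitz mapping, the usual distance estimate requires $\delta<\eta/L$. Applied to $G_n$, it would force the relative errors to tend to zero. Solodov and Svaiter [21] allow a fixed relative error for general monotone operators by adding a projection step. Under sectoriality, Theorems 4.2 and 4.3 need only a constant damping factor.

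(3) Condition (4.1) allows preconditioned directions $d_n=B_ng_n$ with $\|B_n-I\|\le\delta$, without any restriction on the variation of $B_n$. It also covers block methods for an orthogonal decomposition of $H$ with projections $P_1,\dots,P_p$. A uniformly random block, $d_n=pP_jg_n$, has $\delta=0$ and $M=\sqrt p$. A Gauss–Seidel sweep with step $\beta$ has a total direction satisfying $\|d_n-g_n\|\le\beta L\sqrt p\,\|d_n\|$, so it is covered for sufficiently small constant $\beta$.
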